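\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ex}{\operatorname{ex}}

\title{The Tur\'an Number from One Chain of Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Tur\'an number counts the edges of a largest graph on $n$ vertices with no clique of size $a$. In her study of the Tur\'an polytope, Raymond expressed it as a sequence of nested floors. We prove this formula with a single chain of inequalities. Before rounding, each step of the formula adds the average degree of an extremal graph and its edge density. Copying a vertex gains at least the average degree, and the density is less than one. Tur\'an's theorem and its equality case follow. We also give direct proofs that the clique, doubling, hyperwheel and hyperweb inequalities define facets under Raymond's conditions.
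\end{abstract}

\maketitle

\section{Introduction}

In 1907, Mantel \cite{Man07} found that a largest triangle-free graph on $n$ vertices has $\lfloor n^2/4\rfloor$ edges. Tur\'an \cite{Tur41} answered the same question when the forbidden clique has any size $a$. The unique largest graph is then the complete $(a-1)$-partite graph whose parts differ in size by at most one, now called the \emph{Tur\'an graph}.

Raymond \cite{Ray16} approached the problem through integer programming. She proved \cite[Theorem 2.6]{Ray16} that the largest number of edges is
\begin{equation}\label{formula}
\left\lfloor \frac{n}{n-2}\left\lfloor \frac{n-1}{n-3}\left\lfloor\cdots\left\lfloor \frac{a+1}{a-1}\left(\binom a2-1\right)\right\rfloor\cdots\right\rfloor\right\rfloor\right\rfloor .
\end{equation}

Our main purpose is a simpler proof of this formula, which is Theorem~\ref{main} below. The proof takes a few lines and uses no outside result. It rests on the identity
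$$\frac{n+1}{n-1}\,m=m+\frac{2m}{n}+\frac{m}{\binom n2},$$
whose last two terms are the average degree and the edge density of a graph with $n$ vertices and $m$ edges.

Raymond also found four families of facets of the underlying polytope, two of them for hypergraphs. Section~\ref{facets} is a supplement that derives them from two exchange arguments. It plays no part in the proof of \eqref{formula}.

\subsection{Some Notation}

We write $K_n^r$ for the complete $r$-uniform hypergraph on $[n]=\{1,\dots,n\}$. An \emph{$a$-clique} is a set of $a$ vertices all of whose $r$-subsets are edges. The largest number of edges in an $a$-clique-free $r$-uniform hypergraph on $n$ vertices is $\ex(n,a,r)$. Since $a$ is fixed throughout, we shorten $\ex(n,a,2)$ to $\ex(n)$, and we call an $a$-clique-free graph with $n$ vertices and $\ex(n)$ edges \emph{extremal}. To \emph{copy} a vertex $v$ of a graph is to add a new vertex adjacent exactly to the neighbors of $v$. For a vector $x$ indexed by edges and an edge set $F$, we put $x(F)=\sum_{e\in F}x_e$.

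\subsection{Previous Work}

Proofs of Tur\'an's theorem are collected in \cite{Aig95}, and the hypergraph problem is surveyed in \cite{Kee11}. The two operations we use are classical. Averaging over vertex deletions is due to Katona, Nemetz and Simonovits \cite{KNS64}, and copying a vertex goes back to Zykov \cite{Zyk49}.

The closest work is Raymond's proof, which uses both operations \cite[Lemmas 2.4 and 2.5]{Ray16}. She turns each into a rounded inequality and substitutes one into the other. She then shows by contradiction that the resulting double floor loses nothing, by unrolling the whole recursion down to $n=a$ and estimating a telescoping product. Our contribution is to remove that argument. The identity above leaves only one thing to check, namely that an extremal graph is not complete.

One can also reach \eqref{formula} along textbook lines. One constructs the Tur\'an graphs and determines their degrees, proves them extremal by an induction that deletes a vertex of minimum degree (see \cite[Chapter IV]{Bol98}), and then checks that their edge counts obey the recursion in \eqref{formula}. Our proof needs no candidate for the extremal graph and no division of $n$ by $a-1$. The Tur\'an graphs come out as a corollary.

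\section{Proof of the Formula}\label{proof}

\begin{theorem}[Raymond, 2016]\label{main}
For all $n\ge a\ge 2$,
$$\ex(n+1)=\left\lfloor\frac{n+1}{n-1}\,\ex(n)\right\rfloor .$$
Since $\ex(a)=\binom a2-1$, it follows that $\ex(n)$ is given by \eqref{formula}.
\end{theorem}

\subsection{Proof}

Let $G$ be an extremal graph on $n$ vertices, with $m=\ex(n)$ edges and maximum degree $\Delta$. Copying a vertex creates no $a$-clique, because a clique cannot contain both the vertex and its copy. Hence $m+\Delta\le\ex(n+1)$.

In an extremal graph on $n+1$ vertices, each of the $n+1$ vertex deletions leaves at most $m$ edges, and each edge survives $n-1$ of them. Hence $(n-1)\ex(n+1)\le(n+1)m$.

The average degree of $G$ is at most $\Delta$, and $G$ is not complete. Therefore
\begin{equation}\label{chain}
m+\Delta\ \le\ \ex(n+1)\ \le\ \frac{n+1}{n-1}\,m\ =\ m+\frac{2m}{n}+\frac{m}{\binom n2}\ <\ m+\Delta+1 .
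\end{equation}
The two ends are consecutive integers, so $\ex(n+1)=m+\Delta=\left\lfloor\frac{n+1}{n-1}m\right\rfloor$. \qed

\subsection{Consequences}

The chain shows more than the formula: \emph{copying a vertex of maximum degree in any extremal graph gives another extremal graph.} This identifies the extremal graphs.

\begin{corollary}[Tur\'an, 1941]\label{turan}
For $n\ge a$, the Tur\'an graph is the unique extremal graph on $n$ vertices. In particular, $\ex(n)\le\left(1-\frac1{a-1}\right)\frac{n^2}{2}$.
\end{corollary}

\begin{proof}
For $n=a$, the Tur\'an graph is the complete graph minus an edge, and the claim is clear. Assume it for $n$, and keep the notation of \eqref{chain}. A vertex of maximum degree lies in a smallest part. Copying it gives the Tur\'an graph on $n+1$ vertices, which is therefore extremal.

Any extremal graph $G'$ on $n+1$ vertices has average degree $\frac{2(m+\Delta)}{n+1}\le\frac{n+2}{n+1}\Delta<\Delta+1$, so it has a vertex $v$ of degree at most $\Delta$. Then $G'-v$ has at least $m$ edges. Thus $G'-v$ is the Tur\'an graph, and $v$ has degree exactly $\Delta$. Some part contains no neighbor of $v$, since $G'$ has no $a$-clique. As the smallest parts have size $n-\Delta$, this part is a smallest one and $v$ is adjacent to everything outside it. So $G'$ is the Tur\'an graph.

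Finally, if the parts have sizes $n_i$, then $2\ex(n)=n^2-\sum n_i^2\le n^2-\frac{n^2}{a-1}$.
\end{proof}

The chain also bounds the integrality gap considered in \cite[Corollary 2.7]{Ray16}.

\begin{corollary}
Let $n\ge a$. If real weights on the edges of $K^2_{n+1}$ total at most $\ex(n)$ inside every set of $n$ vertices, then their sum is less than $\ex(n+1)+1$.
\end{corollary}

\begin{proof}
The deletion count bounds the sum by $\frac{n+1}{n-1}\ex(n)$. Now apply \eqref{chain}.
\end{proof}

\section{Facets of the Tur\'an Polytope}\label{facets}

\subsection{General considerations}

Let $a>r\ge2$. The \emph{Tur\'an polytope} $T(n,a,r)$ is the convex hull of the incidence vectors of the $a$-clique-free edge sets of $K_n^r$. It contains the origin and the unit vectors, so it is full-dimensional.

Given a valid inequality $c^Tx\le c_0$ with $c\neq0$, call an $a$-clique-free edge set \emph{tight} if it attains equality. If tight sets exist, the inequality defines a facet provided that every vector $\alpha$ with $\alpha(F)$ constant over the tight sets $F$ is a multiple of $c$. Below, $\alpha$ always denotes such a vector. Note that $\alpha_e=0$ whenever $F$ and $F+e$ are both tight and $e\notin F$. This remark takes the place of the lifting theorem used in \cite{Ray16}.

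\subsection{Clique and doubling facets}

Let $k=a-1$. Give the vertices of a set $U\subseteq[n]$ positive integer weights $w_u$, with total $w(U)$. Copying each $u$ exactly $w_u-1$ times shows that
\begin{equation}\label{weighted}
\sum_{\{u,y\}\subseteq U}w_uw_y\,x_{uy}\le\ex(w(U))
\end{equation}
is valid for $T(n,a,2)$. Weighted inequalities of this kind are familiar from partition polytopes \cite{CR95}. They let us apply Raymond's device of moving a vertex between two parts to both of her families at once.

\begin{theorem}[{\cite[Section 3.2]{Ray16}}]
Inequality \eqref{weighted} defines a facet of $T(n,a,2)$ in each of the following cases:
\begin{enumerate}
\item[(i)] all weights are $1$, $|U|\ge a$, and $k$ does not divide $|U|$;
\item[(ii)] one vertex $v$ has weight $2$, the others have weight $1$, $|U|\ge3k$, and $k$ divides $|U|$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $w(U)=qk+s$ with $0<s<k$. Then $q\ge1$ in (i) and $q\ge3$ in (ii). By Corollary~\ref{turan}, every complete $k$-partite graph on $U$ whose parts have weight $q$ or $q+1$ is tight. Adding an edge $e\not\subseteq U$ creates no new triangle, so $\alpha_e=0$ for such $e$.

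Let $u$ have weight $1$, and let $A,B\subseteq U\setminus\{u\}$ be disjoint sets of weight $q$. The remaining vertices split into $k-2$ parts of weight $q$ or $q+1$. We get a tight set whether $u$ joins $A$ or $B$, so
$$\sum_{y\in A}\alpha_{uy}=\sum_{y\in B}\alpha_{uy}.$$
Given two further vertices $y,z$ of weight $1$, choose $A\ni y$ and $B\ni z$, putting $v$ in $A$ in case (ii). Exchange $y$ with $z$ and subtract the two equations. This gives $\alpha_{uy}=\alpha_{uz}$, so $\alpha$ has a single value $\lambda$ on all edges between vertices of weight $1$. In case (ii), also choose $A\ni v$ and $B\supseteq\{y,z\}$, and exchange $v$ with $\{y,z\}$. This gives $\alpha_{uv}=2\lambda$.
\end{proof}

\subsection{Hyperwheel and hyperweb facets}

These two families can also be treated together.

\begin{definition}
Let $C$ be a set of at most one vertex, and put $b=a-|C|$ and $p=a-r+1$. Take a \emph{rim} $\mathbb Z_\ell$, disjoint from $C$, with $\ell\ge2b$. A \emph{window} is a set of $b$ consecutive rim vertices. Let $H$ be the hypergraph whose edges are the $r$-subsets of the sets
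$$Q_j=C\cup\{j,\dots,j+b-1\},\qquad j\in\mathbb Z_\ell.$$
We call $H$ a \emph{hyperwheel} if $|C|=1$ and a \emph{hyperweb} if $C=\emptyset$.
\end{definition}

The windows through $0$ lie in $\{-(b-1),\dots,b-1\}$. These residues are distinct, so such windows can be handled as intervals of integers. Counting edges by their first rim vertex gives $|E(H)|=\binom{a-1}{r-1}\ell$.

\begin{lemma}\label{cliques}
If $\ell\equiv1\pmod p$, then the $Q_j$ are the only $a$-cliques of $H$. For $r\ge3$, this stays true after any one edge is added to $H$.
\end{lemma}

\begin{proof}
We begin with Katona's pairing argument \cite{Kat72}, which gives the following.
\begin{itemize}
\item[$(*)$] If $\ell>2b$, and $X$ is a set of at least $b$ rim vertices any two of which share a window, then $X$ is a window.
\end{itemize}
Indeed, say $0\in X$. The other vertices of $X$ lie in the pairs $\{i-b,i\}$ with $1\le i\le b-1$. Vertices differing by $b$ or $b+1$ share no window. So $X$ has exactly one vertex in each pair, and $i+1\in X$ forces $i\in X$ for $1\le i\le b-2$. This proves $(*)$.

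Now let $S$ be an $a$-set whose $r$-subsets are all edges of $H$, with at most one exception $e$ if $r\ge3$. Every pair in $S$ lies in an edge of $H$, and $S$ has at least $b$ rim vertices. If $\ell>2b$, we are done by $(*)$.

If $\ell=2b$, the congruence makes $p$ odd, so $p\ge3$. It also rules out $r=2$, where $b\in\{p,p+1\}$. Since $a-r\ge2$, some rim vertex of $S$, say $0$, is not in $e$. All rim vertices of $S$ lie in $\{-(b-1),\dots,b-1\}$. The smallest and the largest of them lie together with $0$ in an edge of $H$, hence in a window. This window contains all rim vertices of $S$, so $S$ is some $Q_j$.
\end{proof}

The exchange in the next proof is the usual one for rank facets \cite{Chv75,Lau89}, and the sets $F(j,g)$ are those Raymond uses for hyperwheels.

\begin{theorem}[{\cite[Section 3.3]{Ray16}}]
For every hyperwheel or hyperweb $H\subseteq K_n^r$, the inequality
$$x(E(H))\le\binom{a-1}{r-1}\ell-\left\lceil\frac{\ell}{p}\right\rceil$$
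is valid for $T(n,a,r)$. It defines a facet if $\ell\equiv1\pmod p$.
\end{theorem}

\begin{proof}
An edge has at least $r-|C|$ rim vertices, so it lies in at most $p$ of the $\ell$ cliques $Q_j$. An $a$-clique-free set therefore omits at least $\lceil\ell/p\rceil$ edges of $H$. This proves validity.

Let $\ell=tp+1$. The edge $h_j=C\cup\{j,\dots,j+r-|C|-1\}$ lies in $Q_{j-p+1},\dots,Q_j$. By Lemma~\ref{cliques}, for every edge $g\subseteq Q_j$ the set
$$F(j,g)=E(H)\setminus\{g,h_{j+p},h_{j+2p},\dots,h_{j+tp}\}$$
is tight. Varying $g$ shows that $\alpha$ is constant on the edges of $Q_j$. Consecutive cliques share an edge, so $\alpha$ is constant on $E(H)$.

It remains to find, for each $e\notin E(H)$, a tight $F\subseteq E(H)$ with $F+e$ still $a$-clique-free. Any $F(j,g)$ works if $r\ge3$, by the lemma, or if $e$ has a vertex outside $H$. So let $r=2$, and let $e$ join rim vertices at cyclic distance $d$, where $b\le d\le\ell/2$.

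\emph{Wheels.} Here $b=p$ and $\ell>2p$. Rotate so that $e=\{p-d,p\}$, and take $F=F(0,\{0,1\})$. The spoke $h_p$ is missing, so an $a$-clique $S$ of $F+e$ lies on the rim. By $(*)$, removing either end of $e$ from $S$ leaves a window. Thus $d=p$ and $S=\{0,\dots,p\}$, which is impossible because $\{0,1\}\notin F$.

\emph{Webs.} Here $b=p+1$ and $\ell\ge3p+1$. Let $e=\{0,d\}$. The common neighbors of $0$ and $d$ in $H$ form the possibly empty integer intervals $I=[d-p,p]$ and $J=[\ell-p,d+p]$, and no edge joins $I$ to $J$. So an $a$-clique through $e$ needs $p-1$ vertices of $I$ or $p-1$ vertices of $J$.

Take $F=F(0,g)$, with $g=\{0,d-p\}$ if $I\ne\emptyset$ and $g\subseteq Q_0$ arbitrary otherwise. If $d=p+1$, then $|I|=p$, and the missing edges $g$ and $h_p$ exclude the vertices $1$ and $p$. If $d\ge p+2$ and $I\neq\emptyset$, then $|I|\le p-1$, and $g$ excludes one vertex. So $I$ gives no clique. Neither does $J$, unless $\ell-d\le p+2$, which forces $(p,\ell,d)=(2,7,3)$ or $(3,10,5)$. In these two cases, obtain $F$ instead by deleting from $H$ the edges $01,23,35,56$, respectively $23,45,78,90$. Every $Q_j$ and every $a$-clique through $e$ then loses an edge.
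\end{proof}

\section{Conclusion}

Deleting and copying a vertex confine $\ex(n+1)$ to an interval whose length is the edge density of an extremal graph. That length is less than one, and this is why rounding down in \eqref{formula} is exact at every step.

The same two operations apply to $r$-uniform hypergraphs. With $m=\ex(n,a,r)$, they give
$$\frac{n+r}{n}\,m\le\ex(n+1,a,r)\le\frac{n+1}{n+1-r}\,m .$$
This interval has length $\frac{r(r-1)m}{n(n+1-r)}$, which is of order $n^{r-2}$ for fixed $a>r$. For $r\ge3$ it eventually contains many integers, so the hypergraph problem requires further inequalities.

\end{document}
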